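# The Price of Conflict Analysis

Claude

*Autonomous unpublished manuscript*

### Quasi-Polynomial Bounds for First-Order Clause Learning

**Abstract.** In the conflict resolution calculus **CR**, a learned clause collects the instances of the decision literals along all paths of a conflict graph, and there may be exponentially many paths. This paper shows that the clause can nevertheless be computed in time quasi-polynomial in the sizes of the graph and of the clause. A refutation of size $N$ can be checked, and translated into natural deduction, in time $N^{O(\log N)}$. The exponent is optimal up to a constant factor: for checking, under the Exponential Time Hypothesis, and for translation into *any* sound polynomial-time checkable proof system, under its nondeterministic version. Unconditionally, the overhead can be $2^{N^{\Omega(1)}}$ for calculi whose only quantified subformulas are universal sentences, even if propositional reasoning is free. This covers resolution with splitting and with black-box SAT-solvers.

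## 1. Introduction

Clause learning is cheap in a SAT-solver. One traversal of the conflict graph yields the learned clause, together with a short resolution proof of it. Slaney and Woltzenlogel Paleo (2016) lifted clause learning to first-order logic without equality in their *conflict resolution* calculus **CR**, which we recall in Section 2. They explained the learning rule as a form of implication introduction, and suggested that it might make proof production cheaper. They also noticed that exponentially many instances of a decision literal can accumulate in a derivation. Their translation into natural deduction unfolds the derivation into a tree, and they left fast conflict analysis for future work. This paper determines what the lifted rule costs.

The main result is that the exponential cost is avoidable. Section 3 computes the learned clause in time quasi-polynomial in the sizes of the input and the output. In place of the instances, the algorithm propagates the low-degree polynomial equations that they satisfy. It follows that a refutation of size $N$ can be checked in time $N^{O(\log N)}$. In Section 4, the same equations become lemmas of a natural deduction proof of size $N^{O(\log N)}$, which uses neither equality nor new function or predicate symbols. Both results allow function symbols and nested learning. Both bounds are polynomial when the instance sets have bounded Vapnik–Chervonenkis (VC) dimension.

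Section 5 gives matching conditional lower bounds, which hold already for function-free Horn clauses with one decision and one learned clause. Under the Exponential Time Hypothesis (ETH), checking is impossible in time $N^{o(\log N)}$. Under its nondeterministic version, no sound polynomial-time checkable proof system simulates **CR** with size $N^{o(\log N)}$. On that assumption, a calculus of clauses with three rules has a superpolynomial speed-up over every such system, and natural deduction is an essentially optimal target for proof production.

The lemmas in our translation contain universal formulas with free variables. Section 6 proves, without any hypothesis, that universal *sentences* would not suffice. Some clause sets have **CR** refutations of size $O(n^6)$, checkable in polynomial time, but require $2^{\Omega(n)}$ distinct atoms under any combination of substitution, splitting and propositional reasoning.

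## 2. Recalling Conflict Resolution

Clauses are finite sets of literals, $\bot$ is the empty clause, and $\overline{\ell}$ is the dual of $\ell$. Substitutions are composed from left to right, and $\varepsilon$ is the identity.

A **CR** *derivation* is a directed acyclic graph with one sink. Every node $v$ carries a clause $c_v$. A leaf is an input clause or a *decision* $d$, which carries a literal $\ell_d$. Every edge $e$, from a premise to a conclusion, carries the substitution $\sigma_e$ that the inference applies to that premise (the unifier, together with any renaming). For a path $\pi=e_1\dots e_k$, let $\sigma_\pi=\sigma_{e_1}\cdots\sigma_{e_k}$. There are three rules.

- **Unit propagation.** The instantiated premises are $\ell_1,\dots,\ell_k$ and $\overline{\ell_1}\vee\dots\vee\overline{\ell_k}\vee\ell$. The conclusion is $\ell$.
- **Conflict.** The instantiated premises are $\ell$ and $\overline{\ell}$. The conclusion is $\bot$.
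- **Clause learning.** The premise is $\bot$. The conclusion node $w$ discharges some decisions $d$, for which we write $t(d)=w$. Its clause consists of the duals of all literals in the sets
$$I(d)=\{\ell_d\,\sigma_\pi : \pi \text{ is a path from } d \text{ to } t(d)\}.$$

A *refutation* ends in $\bot$, and each of its decisions $d$ is discharged at a node $t(d)$ that lies on every path from $d$ to the sink. The *size* of a derivation is the number of its edges plus the number of symbols in its clauses and substitutions.

Equal instances are merged, as they are in the examples and in the simulation of factoring in the original paper. Composition is taken literally, so a variable that no substitution on a path changes keeps its name. This convention plays no role in our lower bounds, where all learned clauses are ground.

**Example 1.** Let $\tau_1,\dots,\tau_L$, with $L\le k^2$, be transpositions of $\bar x=(x_1,\dots,x_k)$ such that every permutation is the product of a subsequence. Take the clauses $\neg Q_0(1,0,\dots,0)$ and
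$$Q_{i-1}(\bar x)\vee\neg Q_i(\bar x)\vee\neg Q_i(\bar x\tau_i)\qquad(1\le i\le L).$$
Deciding $Q_L(\bar x)$ propagates $Q_{L-1}(\bar x),\dots,Q_0(\bar x)$ and leads to a conflict. The literal $Q_0(\bar x)$ depends on $k!$ instances of the decision, but the learned clause has only $k$ literals. Here it would suffice to resolve backwards from the conflict. For the clause sets of Section 6, no order of resolution steps is efficient.

## 3. Conflict Analysis in Quasi-Polynomial Time

Fix a derivation of size $N$ with set of variables $X$, and a decision $d$. Write $\ell$, $t$ and $I$ for $\ell_d$, $t(d)$ and $I(d)$.

A *feature* is a pair $(p,g)$ of a position and a symbol. Variables and signed predicates count as symbols. A term or literal *has* this feature if its symbol at position $p$ is $g$. Given a finite set $\Phi$ of features, let $\chi(A)\in\{0,1\}^\Phi$ record which of them the literal $A$ has.

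The VC dimension of a set of binary vectors is the largest number of coordinates on which it realizes all patterns. The *dimension* $\delta$ of $I$ is the VC dimension of $\chi(I)$ when $\Phi$ consists of all features of literals in $I$. Clearly $\delta\le\log_2|I|$. The dimension of a refutation is the maximum over its decisions (or $0$ if there are none). It is at most $\log_2N$, because the learned clauses are part of the refutation.

Polynomials are over the two-element field and are kept multilinear using $Y^2=Y$. The following fact is well known (Frankl and Pach 1983; Smolensky 1997).

**Lemma 1.** *On a set of binary vectors of VC dimension at most $\delta$, every Boolean function agrees with a polynomial of degree at most $\delta$.*

*Proof.* Start with any polynomial for the function, and consider a monomial $\prod_{i\in K}Y_i$ with $|K|>\delta$. Some pattern $(\beta_i)_{i\in K}$ does not occur in the set, so $\prod_{i\in K}(Y_i+\beta_i+1)$ vanishes there. Adding this product replaces the monomial by monomials of lower degree. Repeat. ∎

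We now describe how features behave under substitution. Let $\Phi^*$ consist of the pairs $(p',g)$ such that $p'$ is a suffix of $p$ for some $(p,g)\in\Phi$. Let $\Omega=X\times\Phi^*$, and take an indeterminate $B_\omega$, called a *bit*, for each $\omega\in\Omega$. A substitution $\theta$ defines a point $b(\theta)\in\{0,1\}^\Omega$, whose coordinate $(x,\varphi)$ says whether $x\theta$ has $\varphi$.

For a term or literal $h$ over $X$ and $\varphi=(p,g)\in\Phi^*$, define $[h,\varphi]$ as follows. If $h$ has a variable $x$ at a position $p_0$ with $p=p_0p'$ (possibly with $p'$ empty), it is the bit $B_{x,(p',g)}$. Otherwise it is $1$ if $h$ has $\varphi$, and $0$ if not. Then, for all $\theta$,
$$h\theta\text{ has }\varphi\iff[h,\varphi]\text{ takes the value }1\text{ at }b(\theta).\tag{1}$$

For an edge $e$, let $R_e$ replace every bit $B_{x,\varphi}$ by $[x\sigma_e,\varphi]$. This is a linear map on polynomials, and it does not raise degrees. By (1),
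$$q(b(\sigma_e\theta))=(qR_e)(b(\theta)).\tag{2}$$

Fix $r\ge1$. For a node $v$ from which $t$ is reachable, let $J_v$ be the vector space of polynomials of degree at most $r$ that vanish at $b(\sigma_\pi)$ for every path $\pi$ from $v$ to $t$.

**Lemma 2.** *Bases of all spaces $J_v$ can be computed in time $(N+|\Phi^*|)^{O(r)}$. A polynomial $f$ of degree at most $r$ in indeterminates $(Y_\varphi)_{\varphi\in\Phi}$ vanishes on $\chi(I)$ iff $\tilde f\in J_d$, where $\tilde f$ is obtained by replacing each $Y_\varphi$ by $[\ell,\varphi]$.*

*Proof.* The space $J_t$ is given by the linear condition $q(b(\varepsilon))=0$. For $v\neq t$, equation (2) gives
$$J_v=\{q:\ \deg q\le r\text{ and } qR_e\in J_w\text{ for every edge }e:v\to w\text{ on a path to }t\}.\tag{3}$$
There are at most $(|\Omega|+1)^r$ monomials, so Gaussian elimination computes these spaces, in reverse topological order, within the stated time. The second claim follows from (1). ∎

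**Theorem 1.** *Given a derivation of size $N$ ending in a learning inference whose conclusion is still to be computed, and a decision $d$ that it discharges, the set $I(d)$ can be computed in time $(N+M)^{O(\delta+1)}$. Here $M$ is the number of symbols in $I(d)$, and $\delta\le\log_2M$ is its dimension. Neither has to be known in advance.*

*Proof.* We first find the features that occur in $I$. Lemma 2, with $\Phi=\{\varphi\}$, $r=1$ and $f=Y_\varphi$, tests whether $\varphi$ occurs. Begin with the root feature of $\ell$. Whenever $(p,g)$ is found, test $(pi,g')$ for every argument index $i$ of $g$ and every symbol $g'$ of the derivation. This finds all features $\varphi_1,\dots,\varphi_m$ of $I$ in time polynomial in $N+M$. From now on $\Phi$ is this set. We have $m\le M$ and $|\Phi^*|\le M^2$.

Let $I_j$ be the projection of $\chi(I)$ onto its first $j$ coordinates. The set $I_0$ contains only the empty vector. Suppose that $I_j$ is known. For each $a\in I_j$, find a polynomial $f_a$ in $Y_{\varphi_1},\dots,Y_{\varphi_j}$ of least degree that is $1$ at $a$ and $0$ on the rest of $I_j$. To do so, solve the corresponding linear systems for degrees $0,1,\dots$; by Lemma 1, degree $\delta$ suffices. For $\beta\in\{0,1\}$, put
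$$f_{a,\beta}=f_a\cdot(Y_{\varphi_{j+1}}+\beta+1).$$
On $\chi(I)$, this is the indicator function of the prefix $a\beta$. Hence, with any $r\ge\deg f_a+1$,
$$a\beta\notin I_{j+1}\iff\tilde f_{a,\beta}\in J_d.\tag{4}$$
Thus at most $2M$ tests determine $I_{j+1}$. Finally, $I_m=\chi(I)$, and every literal is determined by its features. ∎

**Corollary 1.** *Whether a labelled graph of size $N$ is a **CR** refutation is decidable in time $N^{O(\log N)}$. A refutation of dimension $\delta$ is accepted in time $N^{O(\delta+1)}$.*

*Proof.* Everything except the learned clauses can be checked in polynomial time. Run the algorithm for each decision and compare the results with the claimed clauses. Reject as soon as more than $N$ features appear or some $I_j$ has more than $N$ elements, which cannot happen in a correct refutation. Until then, every $I_j$ has VC dimension at most $\log_2N$. ∎

## 4. Simulation by Natural Deduction

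It is convenient to pass through an ordinary Hilbert calculus **H**. Its lines are first-order formulas, understood as universally closed. It has the input clauses, the axioms and rules of a fixed Frege system for propositional logic, and the following.

- **Substitution:** from $D$ infer $D\theta$, where $\theta$ acts on free variables without capture.
- **Instantiation:** $\forall\bar y\,G\to G\{\bar y\mapsto\bar s\}$ is an axiom.
- **Generalization:** from $D\to G$ infer $D\to\forall\bar y\,G$, if no variable of $\bar y$ is free in $D$.

A proof is *flat* if $G$ is quantifier-free in each of its subformulas $\forall\bar y\,G$. An **H** proof becomes a classical natural deduction proof with polynomial overhead, by deriving the closure of each line from the closures of its premises. The result can be kept tree-like, by introducing each closure as a lemma through implication introduction and elimination.

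Fix a refutation of size $N$ and dimension $\delta$. We call a flat proof *short* if it can be constructed in time $N^{O(\delta+1)}$. The plan is to replace the instances on which a node depends by one formula, its *guard*, built from the equations of Section 3.

Fix a decision $d$, keep the notation of Section 3 with $\Phi$ the set of all features of $I$, and put $r=\delta+1$. Since the signature has neither truth values nor equality, we need substitutes for both.

### 4.1 Truth Values and Equality

Fix a predicate $P$ of the refutation. Take disjoint tuples of new variables $\bar u_0$, $\bar u_1$ and $\bar u_\omega$ (for $\omega\in\Omega$), and put
$$Z=P(\bar u_1)\wedge\neg P(\bar u_0).$$
We represent $0$, $1$ and $B_\omega$ by the atoms $P(\bar u_0)$, $P(\bar u_1)$ and $P(\bar u_\omega)$. The map $R_e$ is then an ordinary substitution on the tuples $\bar u_\omega$. The hypothesis $Z$ will be removed at the end.

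An equation $q=0$ is written as a balanced parity formula over the monomials of $q$. Under $Z$, there are polynomial-size Frege proofs for adding two equations, for collecting equal monomials after a substitution, and for evaluating at given truth values. This is standard (cf. Buss 1987). The first two follow from the identity $\bigoplus_i(a_i\oplus b_i)\leftrightarrow(\bigoplus_i a_i)\oplus(\bigoplus_i b_i)$, which is proved by induction on the balanced tree.

Next, take a new copy $X'$ of $X$, and write $s'$ for the copy of a term or literal $s$. Let $\mathcal T$ be the set of all terms occurring in literals of $I$. Suppose that $s$ occurs at position $p$ of $A\in I$. Let $A^p[\bar y;\square]$ be obtained from $A$ by putting a hole at $p$, and distinct new variables $\bar y$ in place of all subterms that branch off the path to $p$. Define
$$E_s(h)=\bigwedge_{(A,p)}\forall\bar y\,\big(A^p[\bar y;s']\to A^p[\bar y;h]\big),$$
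where $(A,p)$ ranges over all occurrences of $s$ in $I$. This fragment of Leibniz equality says that $h$ may replace $s'$.

**Lemma 3.** *The following have short proofs, for terms $h_i$ over $X$ of size at most $N$:*

1. *$\bigwedge_iE_{s_i}(h_i)\to E_s(g(h_1,\dots,h_k))$, if $s=g(s_1,\dots,s_k)\in\mathcal T$, where $g$ is a function symbol and $k\ge0$;*
2. *$A'\wedge\bigwedge_iE_{s_i}(h_i)\to Q(h_1,\dots,h_k)$, if $A=Q(s_1,\dots,s_k)\in I$, where $Q$ is a signed predicate.*

*Proof.* If $(A,p)$ is an occurrence of $s$, then $(A,pi)$ is an occurrence of $s_i$. Instantiating the corresponding conjunct of $E_{s_i}(h_i)$ gives
$$A^p[\bar y;g(h_1,\dots,h_{i-1},s_i',\dots,s_k')]\to A^p[\bar y;g(h_1,\dots,h_i,s_{i+1}',\dots,s_k')].$$
Chain these $k$ implications and generalize over $\bar y$. This proves the first claim. The second is the same chain at the root of $A$. ∎

### 4.2 Guards

For $s\in\mathcal T$, let $\mathrm{Desc}(h,s)$ be the conjunction of $[h,\varphi]$ over all features $\varphi$ of $s$. These features belong to $\Phi^*$. Put
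$$\mathrm{Link}=\bigwedge_{x\in X,\ s\in\mathcal T}\big(\mathrm{Desc}(x,s)\to E_s(x)\big).$$
For a node $v$ on a path from $d$ to $t$, let $\mathrm{Eq}_v$ be the conjunction of the equations $q=0$ over a basis of $J_v$. The *guard* of $v$ is
$$G_v=\bigwedge_{A\in I}A'\ \wedge\ \mathrm{Link}\ \wedge\ \mathrm{Eq}_v.$$
Let $\hat\sigma_e$ act as $\sigma_e$ on $X$ and as $R_e$ on the bits. Let $\tau$ map $X'$ back to $X$ and set the bits to $b(\varepsilon)$. Both substitutions fix all other variables.

**Lemma 4.** *The following have short proofs:*

1. *$Z\wedge G_w\to G_v\hat\sigma_e$, for every edge $e:v\to w$ on a path from $d$ to $t$;*
2. *$Z\wedge G_d\to\ell$;*
3. *$Z\wedge\bigwedge_{A\in I}A\to G_t\tau$.*

*Proof.* We first derive, for every term $h$ occurring in the refutation and every $s\in\mathcal T$,
$$Z\wedge\mathrm{Link}\wedge\mathrm{Desc}(h,s)\to E_s(h).\tag{5}$$
We proceed by induction on $h$. If $h$ is a variable, we use a conjunct of Link. Otherwise, let $h=g(h_1,\dots,h_k)$. If $s$ has a different root symbol, then $\mathrm{Desc}(h,s)$ has the conjunct $0$. If $s=g(s_1,\dots,s_k)$, then $\mathrm{Desc}(h,s)$ contains all conjuncts of each $\mathrm{Desc}(h_i,s_i)$, and Lemma 3(1) applies.

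*Claim 1.* The literals $A'$ are unchanged by $\hat\sigma_e$. The conjuncts of $\mathrm{Link}\,\hat\sigma_e$ are $\mathrm{Desc}(x\sigma_e,s)\to E_s(x\sigma_e)$, which follow from (5). By (3), each equation of $\mathrm{Eq}_v\hat\sigma_e$ is, after collecting monomials, a sum of equations of $\mathrm{Eq}_w$.

*Claim 2.* For $a\in\{0,1\}^j$, let $V_a$ be the conjunction saying that $[\ell,\varphi_1],\dots,[\ell,\varphi_j]$ have the truth values $a$. We derive
$$Z\wedge\mathrm{Eq}_d\to\bigvee_{a\in I_j}V_a$$
for $j=0,\dots,m$. For the step, it suffices to exclude $V_{a\beta}$ when $a\in I_j$ and $a\beta\notin I_{j+1}$. By (4), the equation $\tilde f_{a,\beta}=0$ is a sum of equations of $\mathrm{Eq}_d$. On the other hand, either $V_{a\beta}$ is directly contradictory under $Z$, or it fixes all bits of $\tilde f_{a,\beta}$ and evaluation gives $1$.

For $j=m$, we obtain the disjunction of $V_{\chi(A)}$ over $A\in I$. Write $\ell=Q(h_1,\dots,h_k)$ and $A=Q(s_1,\dots,s_k)$. Then $V_{\chi(A)}$ implies every $\mathrm{Desc}(h_i,s_i)$. So (5) and Lemma 3(2) give $\ell$ in each case.

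*Claim 3.* The substitution $\tau$ turns $A'$ into $A$. The equations of $\mathrm{Eq}_t$ hold at $b(\varepsilon)$, by evaluation. At that point, $\mathrm{Desc}(x,s)$ is false unless $s$ is $x$. Every conjunct of $E_x(x)\tau$ has the form $\forall\bar y\,(D\to D)$. ∎

**Theorem 2.** *A **CR** refutation of size $N$ and dimension $\delta$ can be translated, in time $N^{O(\delta+1)}\le N^{O(\log N)}$, into a flat **H** refutation of the same clauses in the same signature, and hence into natural deduction.*

*Proof.* Build guards $G_{d,v}$ for all decisions $d$, with separate bits and a separate copy of $X$ for each, but with a common $Z$. Let $\hat\sigma_e$ act on all families of bits at once.

Let $O(v)$ be the set of decisions $d$ such that $v$ lies on a path from $d$ to $t(d)$ and $v\ne t(d)$. If $d\in O(v)$ and $v\to w$ is an edge, then $d\in O(w)$ or $w=t(d)$, because every path from $d$ to the sink meets $t(d)$. We derive, in topological order, the lines
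$$Z\wedge\bigwedge_{d\in O(v)}G_{d,v}\to c_v.\tag{6}$$

- *Base cases.* For an input clause, (6) is immediate. For a decision, it is Lemma 4(2).
- *Propagation or conflict at $w$.* For each incoming edge $e:v\to w$, apply $\hat\sigma_e$ to the line for $v$. By Lemma 4(1), the antecedent for $w$ implies $c_v\sigma_e$. These clauses imply $c_w$ by unit resolution.
- *Learning at $w$.* In the same way, $Z$ and the guards $G_{d,w}$, for $d\in O(w)$ or $t(d)=w$, imply $\bot$. Apply the substitution $\tau$ of each discharged decision. This leaves the guards of the other decisions unchanged. By Lemma 4(3), each discharged guard can now be replaced by $\bigwedge_{A\in I(d)}A$. Moving these literals to the right gives $c_w$.

At the sink, (6) gives $\neg Z$, that is, $P(\bar u_1)\to P(\bar u_0)$. Repeat the construction for every predicate $P$.

Let $A^\circ$ be the literal $A$ with all arguments replaced by one fixed variable. By substitution in the lines just obtained, we get $A\leftrightarrow A^\circ$ for every literal of the refutation. Thus $c^\circ$ is derivable for each input clause $c$ that is used. Since $(A\theta)^\circ=A^\circ$, a second traversal derives $\bigwedge_{d\in O(v)}\ell_d^\circ\to c_v^\circ$ at every node by elementary propositional steps. At the sink, this is $\bot$.

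In total we have used polynomially many short proofs. ∎

## 5. Optimality

From here on, $u,v,w,y,z$ denote binary words, and $\lambda$ is the empty word.

### 5.1 Clause Sets from Boolean Functions

Let $F=(F_1,\dots,F_k):\{0,1\}^L\to\{0,1\}^k$. For $0\le i\le L$, let $S_i$ be the set of pairs $(j,h)$ in which $h:\{0,1\}^i\to\{0,1\}$ has the form $h(u)=F_j(uv)$ for some suffix $v$. Take a predicate $Q_i$ whose arguments are indexed by $S_i$. Its atoms are said to have *level* $i$.

For an atom $A$ of level $i<L$ and $\beta\in\{0,1\}$, define an atom $A\cdot\beta$ of level $i+1$. Its argument $(j,h)$ is the argument $(j,h_\beta)$ of $A$, where $h_\beta(u)=h(u\beta)$. Iterating defines $A\cdot v$ for words $v$. Let $A_u$ be the ground atom of level $|u|$ whose argument $(j,h)$ is the constant $h(u)$. Directly from the definitions,
$$(A\theta)\cdot v=(A\cdot v)\theta,\qquad A_u\cdot v=A_{uv},\qquad A_w=Q_L(F(w))\ \text{ if }|w|=L.\tag{7}$$

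For $T\subseteq\{0,1\}^k$, the function-free Horn set $\mathrm{Horn}(F,T)$ consists of:

- the *rules* $A\vee\neg(A\cdot0)\vee\neg(A\cdot1)$, one for each $i<L$, where $A=Q_i(\bar x)$ has distinct variables;
- the *facts* $Q_L(a)$, for $a\in T$;
- the *goal* $\neg A_\lambda$.

**Lemma 5.** *If $\operatorname{im}F\subseteq T$, then $\mathrm{Horn}(F,T)$ has a **CR** refutation of size $O(\sum_i|S_i|+k|T|)$ with one decision and one learned clause, namely $\bigvee_{a\in\operatorname{im}F}\neg Q_L(a)$. Otherwise it is satisfiable.*

*Proof.* Decide $Q_L(\bar x)$. Use two instances of $Q_{i+1}(\bar x)$ to propagate $Q_i(\bar x)$, for $i=L-1,\dots,0$. The last literal conflicts with the goal. The paths from the decision correspond to the words $w\in\{0,1\}^L$, and by (7) the path $w$ yields the instance $Q_L(F(w))$. If $\operatorname{im}F\subseteq T$, the facts refute the learned clause with at most one propagation and one conflict.

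If $F(w)\notin T$, make exactly the atoms $A_u$ with $u$ a prefix of $w$ false. This is a Herbrand model. ∎

If the unit premises of an inference are required to be different nodes, keep two variants of each node of the chain, including the decision. This at most doubles the size and gives the same learned clause.

### 5.2 Matching Lower Bounds

ETH states that, for some $\eta>0$, satisfiability of 3-CNFs with $n$ variables is not decidable in time $O(2^{\eta n})$. Its nondeterministic version NETH states that, for some $\eta>0$, their *un*satisfiability is not in nondeterministic time $O(2^{\eta n})$ (cf. Carmosino et al. 2016).

The sparsification lemma (Impagliazzo, Paturi and Zane 2001) deterministically rewrites a 3-CNF, for any $\eta>0$ and in time $2^{\eta n}n^{O(1)}$, as a disjunction of at most $2^{\eta n}$ 3-CNFs with $O_\eta(n)$ clauses each. Thus each hypothesis excludes the corresponding algorithms with running time $2^{o(m)}$, where $m$ is the number of clauses.

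**Theorem 3.** *The following hold already for function-free Horn clauses and derivations with one decision and one learning inference.*

1. *Under ETH, **CR** refutations cannot be checked in time $N^{o(\log N)}$, and learned clauses cannot be computed in time $(N+M)^{o(\log(N+M))}$.*
2. *Under NETH, no sound refutation system with a polynomial-time checker has refutations of size $N^{o(\log N)}$ for all clause sets of size at most $N$ that have **CR** refutations of size at most $N$.*

*Proof.* Let $\psi$ be a 3-CNF with $m$ clauses, and put $k=\lceil\sqrt m\,\rceil$. Write $\psi=\psi_1\wedge\dots\wedge\psi_k$, with at most $k$ clauses in each part. For $a\in\{0,1\}^k$ and an assignment $w$ to the variables of $\psi$, define
$$F_j(aw)=a_j\wedge\big(a\ne1^k\ \vee\ \psi_j(w)\big),\qquad T=\{0,1\}^k\setminus\{1^k\}.$$
We have $F(aw)=a$ for $a\in T$. Moreover, $1^k\in\operatorname{im}F$ iff $\psi$ is satisfiable.

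Each $F_j$ depends on at most $4k$ bits. Hence $|S_i|\le k2^{4k}$, and $\mathrm{Horn}(F,T)$ can be built from truth tables in time $2^{O(k)}$. Write down the graph of Lemma 5, with $\bigvee_{a\in T}\neg Q_L(a)$ as the claimed learned clause. Its size is $N=2^{\Theta(k)}$. The following are equivalent:

- $\psi$ is unsatisfiable;
- the claimed clause is the learned clause, so that the graph is a refutation;
- $\mathrm{Horn}(F,T)$ is unsatisfiable.

The true learned clause also has size $2^{\Theta(k)}$, and $N^{o(\log N)}=2^{o(k^2)}=2^{o(m)}$. This proves the first claim. For the second, guessing and checking a refutation of $\mathrm{Horn}(F,T)$ would certify the unsatisfiability of $\psi$ in nondeterministic time $2^{o(m)}$. ∎

Under ETH, therefore, unrestricted **CR** is not a proof system in the sense of Cook and Reckhow (1979). Under NETH, it cannot be made into one by adding polynomial-size hints for the checker. By Corollary 1, refutations of bounded dimension need no hints.

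## 6. Separation from Splitting and SAT Oracles

Call a flat **H** proof *parameter-free* if each of its subformulas $\forall\bar y\,G$ is a sentence. In this section we also allow any propositional consequence of earlier lines to be inferred in one step, and we count only the distinct atoms of a proof.

Parameter-free proofs include resolution, and instantiation followed by a call to a SAT-solver (Korovin 2008). They also include splitting, with or without named components as in AVATAR (Voronkov 2014). For this, read the name of a component $\Gamma_i$ as its universal closure $\forall\Gamma_i$. The clause $\forall\Gamma_1\vee\dots\vee\forall\Gamma_k$ follows by generalization, and $\forall\Gamma_i\to\Gamma_i$ is an axiom.

Let $n=2^k$, with $k\ge4$. Identify $\{0,1\}^k$ both with the field of $n$ elements and with the positions $0,\dots,n-1$. For $y\in\{0,1\}^n$, let $\alpha_p(y)$ be its $k$ consecutive bits starting at position $p$, read cyclically. For $z=(p,\gamma)\in\{0,1\}^{2k}$, put
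$$j(y,z)=\alpha_p(y)+\gamma\,\alpha_{p+k}(y),$$
where the subscript is taken modulo $n$ and the other operations are in the field. Let $F(yz)$ be the unit vector of length $2n$ whose $1$ is at the coordinate $(j,y_j)$, where $j=j(y,z)$. Let $H_n=\mathrm{Horn}(F,\operatorname{im}F)$.

**Theorem 4.** *The function-free Horn sets $H_n$ have **CR** refutations of size $O(n^6)$ and dimension at most $1$. Every parameter-free refutation of $H_n$ contains $2^{\Omega(n)}$ distinct atoms, even if arbitrary propositional inferences are allowed.*

We first remove the quantifiers. The length of the proof may grow without limit in this step. For a finite set $\mathcal A$ of atoms, an *$\mathcal A$-clause* is a union of variable-disjoint variants of clauses over $\mathcal A$. An *$\mathcal A$-derivation* is a sequence of $\mathcal A$-clauses, each of which is an input clause, is a tautology, or follows from earlier ones by one of two rules:

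- *cut:* from $C\cup\{B\}$ and $D\cup\{\neg B\}$ infer $C\cup D$;
- *subsumption:* from $C$ infer any $D\supseteq C\theta$.

**Lemma 6.** *If all atoms of a parameter-free refutation belong to $\mathcal A$, then there is an $\mathcal A$-derivation of $\bot$ from the same input clauses.*

*Proof.* Suppose not. For a quantifier-free formula $G$, let $\mathrm{cl}(G)$ be the set of clauses over the atoms of $G$ that $G$ implies propositionally. Among the sentences $\forall\bar y\,G$ of the refutation, choose a maximal set $\mathcal K$ such that adding their sets $\mathrm{cl}(G)$ to the input still allows no $\mathcal A$-derivation of $\bot$.

Call a quantifier-free formula $D$ over $\mathcal A$ *derivable* if all of $\mathrm{cl}(D)$ has $\mathcal A$-derivations from this enlarged input. By the implicational completeness of propositional resolution, derivability is preserved by propositional consequence and by substitution, as long as the atoms stay in $\mathcal A$.

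Let $D^{\mathcal K}$ be obtained from $D$ by replacing the sentences in $\mathcal K$ by $\top$ and the other quantified sentences by $\bot$. We show that $D^{\mathcal K}$ is derivable for every line $D$, which is a contradiction at the last line. Input clauses, propositional inferences, substitutions and instantiation axioms are immediate. So is generalization to a sentence in $\mathcal K$.

It remains to consider the step from $D\to G$ to $D\to\forall\bar y\,G$, where $\forall\bar y\,G\notin\mathcal K$. Let $C\in\mathrm{cl}(\neg D^{\mathcal K})$. By induction, $C\cup C'$ is derivable for every $C'\in\mathrm{cl}(G)$. All variables of $C'$ are in $\bar y$ and none of $C$ is. So $\tilde C\cup C'$ is derivable for any fresh variant $\tilde C$ of $C$.

By maximality, adding $\mathrm{cl}(G)$ to the enlarged input allows an $\mathcal A$-derivation of $\bot$. Choose $\tilde C$ fresh for that derivation and add it to every clause, letting all substitutions fix its variables. The clauses remain $\mathcal A$-clauses and the inferences remain correct. We obtain $\tilde C$, and hence $C$. ∎

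The second ingredient says that a large set of prefixes cannot confine the position $j$.

**Lemma 7.** *Let $n/8\le b\le n/4$, and let $U\subseteq\{0,1\}^b$ satisfy $|U|>n2^{b-n/16}$. There is a $z$ such that $j(uv,z)$ depends only on the prefix $u\in\{0,1\}^b$, and takes at least $n/4$ values in $[b,n)$ as $u$ ranges over $U$.*

*Proof.* The first $b$ positions contain $\lfloor b/2k\rfloor$ disjoint windows of length $2k$. If $U$ took fewer than $2^k$ values on each, we would have $|U|/2^b\le2^{k-b/2}\le n2^{-n/16}$. So some window, starting at $p$, takes at least $n$ distinct values $(\alpha,\alpha')$. Choose $n$ of them.

Two distinct values collide under $\alpha+\gamma\alpha'$ for at most one $\gamma$. Counting equal pairs too, the number of colliding ordered pairs, summed over all $\gamma$, is less than $2n^2$. So some $\gamma$ has fewer than $2n$. By the Cauchy–Schwarz inequality, its image has at least $n/2$ elements. At most $n/4$ of these lie below $b$. Take $z=(p,\gamma)$. ∎

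*Proof of Theorem 4.* For fixed $z$, each of the $2n$ coordinates of $F$ depends on at most $2k+1$ bits of $y$. There are $n^2$ values of $z$, so $|S_i|\le4n^5$ at every level. Lemma 5 gives a refutation of size $O(n^6)$. Its instances are unit vectors. Two different features at the same argument are complementary, and two different arguments are never both $1$. So the dimension is at most $1$.

For the lower bound, let $\mathcal A$ consist of $A_\lambda$ and the atoms of a parameter-free refutation. Up to simultaneous renaming, at most $K=2|\mathcal A|^2$ ordered pairs of atoms can occur together in an $\mathcal A$-clause. Indeed, such a pair is either a variant of a pair from $\mathcal A$, or consists of variable-disjoint variants of two atoms from $\mathcal A$.

**Step 1: definite clauses.** Take the derivation given by Lemma 6. To each of its clauses $C$ we assign a clause $C^*\subseteq C\cup\{A_\lambda\}$ with exactly one positive literal, its *head*. The negated atoms of $C^*$ form its *body*.

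- Rules and facts are unchanged.
- The goal receives $A_\lambda\vee\neg A_\lambda$, and a tautology receives a subclause $A\vee\neg A$.
- A clause inferred from $C$ by subsumption with $\theta$ receives $C^*\theta$.
- For a cut on $B$ with premises $C_1\ni B$ and $C_2\ni\neg B$, use $C_1^*$ if its head is not $B$. Otherwise use $C_2^*$ if its body does not contain $B$. Otherwise use their resolvent on $B$.

We obtain a sequence of definite $\mathcal A$-clauses that ends in $A_\lambda$. All of them are logical consequences of the rules and facts.

**Step 2: following a word.** Fix $y\in\{0,1\}^n$, and write $y[a,b)$ for $y_a\dots y_{b-1}$. A definite clause with head $A$ of level $a\le n$ *follows* $y$ if $A_{y[0,a)}$ is an instance of $A$, and the body contains none of the atoms $A\cdot y[a,b)$ with $a\le b\le n$.

The last clause follows $y$. Let $C$ be the first clause that follows $y$ and has a head $A$ of level $a<n/8$. It is not a rule, a fact or a tautology. Nor is it an instance of an earlier clause, since by (7) that clause would also follow $y$. So $C$ is the resolvent of an earlier clause $C_1$ with head $B$ and an earlier clause $C_2$ with head $A$ and with $B$ in its body.

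The clause $C_2$ does not follow $y$, and all its body atoms other than $B$ are in the body of $C$. Hence $B=A\cdot y[a,b)$ for some $b\le n$. The body of $C_1$ is contained in that of $C$, so $C_1$ follows $y$. Therefore $b\ge n/8$. We call $y$ *long* if $b>n/4$, and *central* otherwise.

**Step 3: counting long words.** Fix the pair $(A,B)$ up to renaming; this fixes $a$ and $b$. Suppose that $y$ and $\tilde y$ both yield this pair and agree outside $[a,b)$. Choose $\theta$ with $A\theta=A_{y[0,a)}$. By (7),
$$A_{y[0,b)}=B\theta=A_{\tilde y[0,b)}.$$
Hence $F(yz)=F(\tilde yz)$ for all $z$. Taking $\gamma=0$ and all $p$ gives $y=\tilde y$. As $b-a>n/8$, long words form at most a fraction $K2^{-n/8}$ of all words.

**Step 4: counting central words.** Fix the head $B$ of $C_1$ up to renaming. There are at most $|\mathcal A|$ choices, and each fixes $b$. Let $U$ be the set of $u\in\{0,1\}^b$ such that $A_u$ is an instance of $B$. Every central word with this head has its prefix in $U$. If $|U|\le n2^{b-n/16}$, these words form at most a fraction $n2^{-n/16}$ of all words.

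Otherwise, take $z$ from Lemma 7, and let $W\subseteq[b,n)$ be the resulting set of at least $n/4$ positions. Let $y=uv$ be a central word with head $B$. The atom $B\cdot vz$ is not ground, because its instances $A_{u'vz}$, for $u'\in U$, are not all equal.

Consider the structure whose elements are all terms, including variables, and in which the false atoms are exactly the atoms $B\cdot w$ with $w$ a prefix of $vz$. It satisfies the rules. It satisfies the facts, since $B\cdot vz$ is not ground. So it satisfies $C_1$, and the body of $C_1$ contains one of the false atoms. Since $C_1$ follows $y$, this atom is $B\cdot vz'$ for a prefix $z'$ of $z$.

Let $K_B$ be the number of atoms that arise in this way. Their variables all occur in $B$, so their pairs with $B$ are distinct up to renaming. Thus $\sum_BK_B\le K$.

Suppose that two suffixes $v$ and $\tilde v$ give the same atom. Its level determines $z'$, so $B\cdot vz=B\cdot\tilde vz$. Then $F(u'vz)=F(u'\tilde vz)$ for every $u'\in U$, and hence $v$ and $\tilde v$ agree at all positions in $W$. The central words with head $B$ therefore form at most a fraction $K_B2^{-n/4}$ of all words.

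**Step 5: conclusion.** Every word is long or central. Hence
$$1\le K2^{-n/8}+|\mathcal A|\,n2^{-n/16}+K2^{-n/4}\le5n\,|\mathcal A|^2\,2^{-n/16},$$
and $|\mathcal A|\ge2^{n/32}/\sqrt{5n}$. ∎

By Corollary 1 and Theorem 2, the **CR** refutations of $H_n$ can be checked in polynomial time and have flat translations of polynomial size. So this separation does not rely on the hardness of checking. It also shows that the free variables in the formulas $E_s(h)$ cannot be avoided in a flat translation.

## 7. Related Work

Slaney and Woltzenlogel Paleo (2016) proved that **CR** simulates resolution and is simulated by natural deduction, the latter by a construction that is exponential in the worst case. The calculus was implemented in Scavenger (Itegulov, Slaney and Woltzenlogel Paleo 2017). We know of no earlier subexponential bound for checking or translating its refutations.

In propositional logic, clause learning with restarts and freely chosen decisions is polynomially equivalent to resolution (Pipatsrisawat and Darwiche 2011; see also Beame, Kautz and Sabharwal 2004). The first-order procedures of Fiori and Weidenbach (2019) and of Briefs and Weidenbach (2026) learn clauses by explicit resolution and factoring steps. Without background theories, their proofs are subject to Theorem 4. Briefs et al. (2026) show that *detecting* a first-order propagation or conflict is NP-complete. In our setting the conflict and all unifiers are given.

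Navarro and Voronkov (2008) separate function-free resolution exponentially from its ground version, and from its extension by a generalization rule. Large speed-ups from quantified lemmas are classical (Statman 1979). In Theorem 4, the speed-up is achieved by a calculus that writes only clauses.

The sets $I(d)$ resemble the languages of the grammars that Hetzl (2012) associates with proofs containing universal cuts. Eberhard, Ebner and Hetzl (2018) study the complexity of decision problems for such grammars, and Eberhard and Hetzl (2018) derive lower bounds on proofs from incompressible languages. The instances needed for $H_n$ are highly compressible, and our lower bound counts instead the atoms that lemmas must mention.

Several techniques are borrowed. Lemma 2 adapts the computation of bounded-degree invariants of affine programs (Karr 1976; Müller-Olm and Seidl 2004). Reconstructing a small set coordinate by coordinate from information of logarithmic order is familiar from population recovery (Wigderson and Yehudayoff 2012). Theorem 3 follows the pattern of ETH bounds for the intersection of automata (cf. Fernau and Krebs 2017). The function in Section 6 combines ideas from the hidden weighted bit function (Bryant 1991), pointer chasing (Nisan and Wigderson 1993) and universal hashing (Carter and Wegman 1979).

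## 8. Conclusion

Lifting clause learning by unification has a quasi-polynomial price, both for conflict analysis and for proof production. Under ETH and NETH respectively, the exponents can be improved only by constant factors. In return, the rule achieves something that splitting and black-box propositional reasoning provably cannot reproduce efficiently.

These results concern given derivations and do not say how a prover should choose its decisions. Theorem 1 does suggest a way to control learning: fix a bound on the degree and on the size of the clause, and abandon any analysis that exceeds it. Every clause learned in this way is checkable in polynomial time, and degree two already suffices for the separation of Section 6. Whether conflicts in practical problems have small dimension remains to be tested.
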